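# A LEAST SQUARES PROOF OF THE OPTIMAL TABLEAU CRITERIA FOR UNIQUE AND BOUNDED SOLUTIONS OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given an optimal simplex tableau of a linear program, possibly degenerate, Mangasarian showed that uniqueness and boundedness of the optimal solutions are each equivalent to the existence of a positive nonnegative combination of the rows of a certain submatrix. We prove both criteria by one short computation. Take a simplex that misses the optimal set, and choose a point of it that violates the constraints least in the sense of least squares. The violations at that point are the required multipliers. A small simplex gives the uniqueness criterion and a large one gives the boundedness criterion. No theorem of the alternative, duality theorem or recession argument is used.

AMS Subject Classification: 90C05

Key Words: Linear programming, simplex tableau, uniqueness, boundedness, least squares

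## SIGNIFICANCE AND EXPLANATION

The final tableau of the simplex method determines whether other optimal solutions exist and whether they can be arbitrarily large. The known tests for these two properties are derived here from the fact that a differentiable function cannot decrease as one leaves its minimum point.

## 1. Introduction

In [8] Mangasarian characterized unique and bounded solutions of a linear program by conditions on an optimal tableau. His proofs use Motzkin's theorem of the alternative to replace each condition by the nonexistence of a certain direction. Directions are then converted into optimal solutions and back, by a case analysis for uniqueness, and by a convergent subsequence of normalized solutions for boundedness. Other uniqueness criteria appear in [7], [9] and [6]. Appa [1] tests uniqueness with an auxiliary linear program, and applying the strong duality theorem to such a program is another route to the tableau criteria.

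Both routes import their hard step, the existence of multipliers (see Remark 1). Here the multipliers are constructed in a single display, (6) below, which serves for uniqueness and boundedness alike. The only facts taken for granted are elementary differentiation and the existence of a minimum of a continuous function on a nonempty compact set.

Theorems 1 to 5 are those of [8], with the same numbering. Obtaining multipliers from a least squares residual is also an old idea. It underlies the nearest point argument of von Neumann and Morgenstern [10, §16] and Dax's proof of Farkas' lemma [5]. Sums of squared positive parts were used for games by Brown and von Neumann [2], and to prove Gordan's theorem by Contesse, Hiriart-Urruty and Penot [3], which is the work closest in method to ours. Our contribution is to apply this idea directly to the inhomogeneous constraints of the optimal set, on a simplex of adjustable size. The arguments about directions then become unnecessary.

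The problem considered is

$$\text{Maximize } z=c^Ty \quad\text{subject to}\quad Ay\le b,\ y\ge0, \tag{1}$$

where $A$ is a real $m\times n$ matrix. Put $s=b-Ay$ and $x=(y,s)$, so that feasibility means $x\ge0$. We assume that an optimal tableau is given. That is, the components of $x$ are split into basic variables $x_B=(x_{B_+},x_{B_0})$ and nonbasic variables $x_N=(x_{N_+},x_{N_0})$, and the equations $s=b-Ay$, $z=c^Ty$ are equivalent to

$$\begin{aligned}
x_{B_+}&=d_+-L_+x_{N_+}-M_+x_{N_0},\\
x_{B_0}&=\phantom{d_+}-L_0\,x_{N_+}-M_0\,x_{N_0},\\
z&=Q-g_+^Tx_{N_+},
\end{aligned}\qquad d_+>0,\quad g_+>0. \tag{2}$$

Thus $x_{B_0}$ consists of the degenerate basic variables, and $x_{N_0}$ of the nonbasic variables with zero reduced cost. Write

$$M=\begin{bmatrix}M_+\\M_0\end{bmatrix},\qquad L=\begin{bmatrix}L_0&M_0\end{bmatrix},\qquad d=\begin{bmatrix}d_+\\0\end{bmatrix},\qquad g=\begin{bmatrix}g_+\\0\end{bmatrix}.$$

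Vector inequalities, strict or not, are componentwise. Any block may be empty. Empty sums are zero, and an inequality with no components is true. We write $e$ for a vector of ones, $e_j$ for the $j$th unit vector, and $a^+$ for the vector with components $\max(a_i,0)$.

By the last line of (2), a feasible point is optimal exactly when $x_{N_+}=0$. So the optimal solutions are the points $x_{N_+}=0$, $x_{N_0}=q$, $x_B=d-Mq$ with $q$ in

$$F=\{q\ge0 \mid Mq\le d\}. \tag{3}$$

Hence the optimal solution is unique exactly when $F=\{0\}$, and the optimal set is bounded exactly when $F$ is bounded. The results to be proved are these:

1. Primal uniqueness $\iff p^TM_0>0$ for some $p\ge0$.
2. Dual uniqueness $\iff M_0q<0$ for some $q\ge0$.
3. Primal and dual uniqueness $\iff x_{B_0}$ and $x_{N_0}$ are both empty.
4. Primal boundedness $\iff r^TM>0$ for some $r\ge0$.
5. Dual boundedness $\iff Lt<0$ for some $t\ge0$.

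## 2. Uniqueness of Solution

**Theorem 1** (Primal uniqueness). *Let (2) be an optimal tableau for (1). Then (1) has exactly one optimal solution if and only if $p^TM_0>0$ for some $p\ge0$.*

The condition holds trivially if $M_0$ has no columns, and fails if $M_0$ has columns but no rows. It therefore includes the nonvacuity clause stated separately in [8].

**Proof.** We may assume that $M$ has a column, since otherwise both sides are true. For $\rho>0$ consider the simplex

$$S_\rho=\{q\ge0\mid e^Tq=\rho\}. \tag{4}$$

We first show:

$$\text{If } S_\rho\cap F=\emptyset,\ \text{ then } r=(Mq-d)^+ \text{ satisfies } r^TM>0 \text{ for some } q\in S_\rho. \tag{5}$$

Let $q$ minimize $f(q)=\tfrac12\|(Mq-d)^+\|^2$ on $S_\rho$, the norm being Euclidean. Then $r\ne0$, because $q\notin F$. The derivative of $\tfrac12(\tau^+)^2$ is $\tau^+$, so the gradient of $f$ at $q$ is $r^TM$. As $f$ does not decrease from $q$ toward any vertex $\rho e_j$, we have $r^TM(\rho e_j-q)\ge0$. Since $r^T(Mq-d)=r^Tr$ and $r,d\ge0$, this gives

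$$\rho\,(r^TM)_j\ \ge\ r^TMq\ =\ r^Tr+r^Td\ >\ 0\qquad\text{for every } j, \tag{6}$$

which proves (5).

(Necessity) If $F=\{0\}$, then (5) applies for every $\rho>0$. Since $d_+>0$, we can take $\rho$ so small that $M_+q\le d_+$ throughout $S_\rho$. Then $r$ has the form $(0,p)$ with $p\ge0$, and $p^TM_0=r^TM>0$.

(Sufficiency) Each $q\in F$ satisfies $q\ge0$ and $(p^TM_0)q=p^T(M_0q)\le0$. As $p^TM_0>0$, this forces $q=0$. ∎

**Remark 1.** For $b=0$ and $c=0$ the initial tableau is optimal and $M_0=A$. Theorem 1 then says that $Ay\le0$, $y\ge0$ has only the zero solution if and only if $p^TA>0$ for some $p\ge0$. This is Ville's theorem of the alternative [11, (21)], and it is the case of Motzkin's theorem quoted in [8]. Every proof of Theorem 1 must therefore prove or import that result. The argument above proves it, and carrying the term $r^Td$ in (6) is all that is needed to make the same computation apply to $F$.

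**Remark 2.** The case in which $M$ has no columns is the familiar sufficient condition for uniqueness in Dantzig [4, p. 95].

We turn to the dual program

$$\text{Minimize } w=b^Tv\quad\text{subject to}\quad h=A^Tv-c,\ \ u=(h,v)\ge0. \tag{7}$$

For completeness we recall how (2) describes it. On solutions of the primal equations,

$$z+u^Tx=b^Tv+(c+h-A^Tv)^Ty.$$

So the two equations in (7) say precisely that $z+u^Tx=w$ on all such solutions. Let $u_N=(u_{N_+},u_{N_0})$ and $u_B$ be the parts of $u$ that multiply $x_B$ and $x_N$ respectively. Abbreviate (2) as $x_B=d-Kx_N$, $z=Q-g^Tx_N$. Then

$$z+u^Tx=Q+d^Tu_N+(u_B-g-K^Tu_N)^Tx_N,$$

so the equations in (7) are equivalent to $u_B=g+K^Tu_N$, $w=Q+d_+^Tu_{N_+}$.

The choice $u_N=0$ is feasible, so a dual feasible point is optimal exactly when $u_{N_+}=0$. The dual optimal solutions are thus parametrized by $u_{N_0}=p$ in

$$G=\{p\ge0\mid -L^Tp\le g\}. \tag{8}$$

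This is a set of the form (3), with $M$, $M_0$, $d$ replaced by $-L^T$, $-M_0^T$, $g$. The proof of Theorem 1 used nothing about $F$ beyond that form, so it also gives the next result.

**Theorem 2** (Dual uniqueness). *Let (2) be an optimal tableau for (1). Then (7) has exactly one optimal solution if and only if $M_0q<0$ for some $q\ge0$.*

**Theorem 3** (Primal and dual uniqueness). *Let (2) be an optimal tableau for (1). Then (1) and (7) each have exactly one optimal solution if and only if $x_{B_0}$ and $x_{N_0}$ are both empty.*

**Proof.** If both are empty, the conditions of Theorems 1 and 2 hold trivially. Conversely, as in [8], take $p$ and $q$ from those theorems. The number $p^TM_0q$ is both nonnegative and nonpositive, so it is zero. Now $p^TM_0>0$ forces $q=0$, and $M_0q<0$ forces $p=0$. These two strict inequalities can then hold only if $M_0$ has no columns and no rows. ∎

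## 3. Boundedness of Solution

Boundedness is handled by taking $\rho$ large in (5).

**Theorem 4** (Primal boundedness). *Let (2) be any optimal tableau for (1). Then the optimal set of (1) is bounded if and only if $r^TM>0$ for some $r\ge0$. In particular, this condition holds for all optimal tableaus if it holds for one.*

**Proof.** Again both sides are true if $M$ has no columns, so assume that it has one.

(Necessity) If $F$ is bounded, then $S_\rho$ misses $F$ for large $\rho$, and (5) supplies $r$.

(Sufficiency) For $q\in F$ and every $j$ we have $0\le(r^TM)_j\,q_j\le r^TMq\le r^Td$, which bounds $q_j$. ∎

The same proof applied to the set (8) gives the dual statement.

**Theorem 5** (Dual boundedness). *Let (2) be any optimal tableau for (1). Then the optimal set of (7) is bounded if and only if $Lt<0$ for some $t\ge0$. In particular, this condition holds for all optimal tableaus if it holds for one.*

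## 4. Outcomes and Examples

Suppose that $M$ has a column. Since $F$ is convex and contains $0$, if it meets one simplex $S_\rho$ then it meets all smaller ones. This leaves the three outcomes in Table 1.

**Table 1**

| $S_\rho$ misses $F$ for | Primal optimal set | Multipliers | Example |
|---|---|---|---|
| every $\rho>0$ | one point | exist on the rows of $M_0$ | 1 |
| large $\rho$ only | bounded, more than one point | exist on the rows of $M$, but not of $M_0$ alone | 2 |
| no $\rho>0$ | unbounded | do not exist | 3 |

The examples come from the program

$$\text{Max } y_3\quad\text{s.t.}\quad y_3\le1,\quad 2y_1-y_2\le\beta,\quad -y_1+y_2\le0,\quad y\ge0,$$

with $\beta\ge0$. Pivoting $y_3$ into the basis in the first row gives an optimal tableau with

$$q=\begin{bmatrix}y_1\\y_2\end{bmatrix},\qquad M=\begin{bmatrix}0&0\\2&-1\\-1&1\end{bmatrix},\qquad d=\begin{bmatrix}1\\ \beta\\0\end{bmatrix}.$$

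**Example 1** (Unique and degenerate). Let $\beta=0$, so that $M_0$ consists of the last two rows. On $S_1$ the minimum of $f$ is at $q=(5,8)/13$, where $r=(0,2,3)/13$. Then $p=(2,3)/13$ gives $p^TM_0=(1,1)/13>0$.

**Example 2** (Bounded and nonunique). Let $\beta=1$. Now $M_0=(-1\ \ 1)$ has no positive nonnegative multiple, so the solution is not unique. On $S_3$ the minimum of $f$ is at $q=(18,21)/13$, where again $r=(0,2,3)/13$. The inequality $r^TMq\le r^Td$ shows that $y_1+y_2\le2$ on the optimal set.

**Example 3** (Unbounded). Delete the second constraint. Every combination of the remaining rows of $M$ is a multiple of $(-1\ \ 1)$, so none is positive. Accordingly $F=\{q\mid 0\le q_2\le q_1\}$ meets every $S_\rho$.
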